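# Uncapacitated Metric Planning with Start-Time Dependent Variable Costs: One Constant Approximation Factor for Every Fixed Horizon or Cost Ratio

Claude

*Autonomous unpublished manuscript*

We study how well one can plan when each production site is equipped only once and the installation period fixes its unit cost. Let $T$ be the number of periods, $N$ the input length, and $\kappa$ the largest ratio between two unit costs at one site. With arbitrary transportation costs and no fixed costs, installing everything immediately is a $\kappa$-approximation, and we show that improving this factor is $\mathcal{NP}$-hard. Our main result concerns uncapacitated networks with metric, time-independent transportation costs, and allows arbitrary fixed costs at the sites. We give a randomized algorithm whose approximation factor is an absolute constant and whose running time is $N^{O(\min\{T,\,1+\log\kappa\})}$. This is polynomial when either $T$ or $\kappa$ is fixed, and quasi-polynomial when $\kappa$ is polynomially bounded. The constants are very large. Under the exponential time hypothesis, exponential dependence on $\min\{T,1+\log\kappa\}$ is unavoidable. For the same networks we obtain the factor $O(\kappa^{1/\log N}\log N)$ in polynomial time, and the same hypothesis shows that the exponent of $\kappa$ has the right order.

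*Subject classifications:* facilities/equipment planning: location, technology; analysis of algorithms: approximation, computational complexity.

## 1. Introduction

A firm that equips a site today can serve today's demand from it, but must operate today's technology there for the rest of the horizon. If it waits, it obtains a lower unit cost and must meet early demand from elsewhere. Luedtke and Nemhauser (2009) modeled this decision for the development of oil fields. They described convex hulls for a single activity and used them to obtain small optimality gaps on large instances. The full problem is $\mathcal{NP}$-hard with two periods and no fixed costs (Luedtke 2007). These results leave open what can be guaranteed for a whole network, and how the guarantee deteriorates as technological progress becomes more important.

We address this question mainly for uncapacitated networks with technology at the production nodes. This is a dynamic facility location model of the type proposed by Van Roy and Erlenkotter (1982), for which Luedtke and Nemhauser noted the lack of a solution method when variable costs depend on the start period. With metric transportation costs, constant factors are known if each pair of a site and a period is treated as a separate facility; see Mahdian (2004) on priority facility location and Ye and Zhang (2006). When unit costs do not depend on the start period, several installations at a site can be replaced by the earliest one, as in Luo (2026). This step fails when later installations are cheaper to operate. Ignoring the dependence gives the factor $O(\kappa)$, and we know of no better published guarantee.

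A limit on what each site may hold also appears in data placement (Baev et al. 2008) and matroid median (Krishnaswamy et al. 2011). Those models do not have the nested eligibility created by start periods. Kumar and Sabharwal (2007) combine nested eligibility with cardinality limits. They obtain a constant factor for two priorities and an unbounded integrality gap for four.

Our main contribution is an approximation factor for the uncapacitated metric problem that is independent of $T$, $\kappa$, and the network size. It is attained in polynomial time for every fixed $T$ and for every fixed $\kappa$. We show that no such factor is possible without the triangle inequality, or in polynomial time with both parameters unrestricted, under standard complexity assumptions. It also cannot be certified by the relaxation built from single-activity convex hulls, whose gap grows as a power of $\kappa$ on a fixed horizon.

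The algorithm repeatedly uses its current plan to build a surrogate objective, which it optimizes by dynamic programming. Guiding a decomposition by a current solution and then iterating is an idea used by Cohen-Addad et al. (2021) in doubling metrics. Our greedy clustering is in the tradition of Shmoys et al. (1997) and, across several scales, Chakrabarty et al. (2020). The analysis mixes the current plan with an optimal one, as analyses of local search do (Arya et al. 2004). The difficulty here is that the two plans may install different technologies at the same site. We construct a mixture that resolves these conflicts, uses the current plan at each site with small probability, and has a small interface across every cut of the decomposition.

We define the problem in §2 and prove the lower bounds in §3. The algorithm is presented in §4 and analyzed in §5. In §6 we consider polynomial time for unrestricted $T$ and $\kappa$, and §7 concludes.

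## 2. Problem Definition

Let $I$ be a set of production nodes, $J$ a set of demand nodes, and $V=I\cup J$. Node $j\in J$ has demand $D_{jt}$ in period $t\in\{1,\ldots,T\}$, and not all demands are zero. Each production node is started at most once. If node $i$ is started in period $s$, we pay $f_{is}$, and the node can produce any amount in each period $t\ge s$ at unit cost $c_{is}$. Shipping a unit from $i$ to $j$ costs $d(i,j)$, where $d$ is a metric on $V$; distinct nodes may be at distance zero. All data are nonnegative integers, and $c_{is}\ge1$. No monotonicity is assumed.

We call this problem MSP. It is problem SP of Luedtke and Nemhauser (2009) with nonbinding capacities, no fixed costs on arcs, and arc variable costs $d(i,j)$.

An *option* is a pair $o=(i,s)$. We write $i(o)$, $s(o)$, $f(o)$, and $c(o)$ for its node, start period, fixed cost, and unit cost. A *plan* $X$ is a set of options with at most one at each node. A *client* is a pair $v=(j,t)$ with positive demand; it has period $t_v=t$ and weight $w_v=D_{jt}$. Distances between options or clients are distances between their nodes, and $B(y,\rho)$ is the set of nodes within distance $\rho$ of $y$. The problem is to minimize

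$$
\operatorname{cost}(X)=f(X)+\sum_v w_vu_v(X),\qquad
u_v(X)=\min\{d(v,o)+c(o):o\in X,\ s(o)\le t_v\},
$$

where $f(X)=\sum_{o\in X}f(o)$. A plan is feasible if its cost is finite. Let OPT be the minimum cost and $N$ the input length. With logarithms to base two, define

$$
\kappa=\max_{i,s,s'}c_{is}/c_{is'},\qquad \ell=\min\{T,\,1+\log\kappa\}.
$$

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm that, for every instance of* MSP, *returns in time $N^{O(\ell)}$ a feasible plan of expected cost at most $C\cdot\mathrm{OPT}$.*

## 3. Limits on Approximation

### 3.1. Arbitrary Transportation Costs

Consider the general problem SP without fixed costs, with $\kappa$ taken over both nodes and arcs. Starting every activity in period 1 and solving the remaining linear program is a $\kappa$-approximation, because the flows of an optimal solution stay feasible. This method makes no use of technological progress, but its guarantee is best possible.

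**Theorem 2.** *Fix an integer $\kappa\ge2$ and a number $\rho<\kappa$. If $d$ need not satisfy the triangle inequality, then approximating* MSP *within $\rho$ is $\mathcal{NP}$-hard, even with $T=2$ and no fixed costs.*

*Proof.* Fix $\epsilon>0$. Given $m$ two-variable constraints over a suitable fixed alphabet, it is $\mathcal{NP}$-hard to distinguish whether all of them or at most $\epsilon m$ of them can be satisfied (Arora et al. 1998, Raz 1998). As in Feige et al. (1996), create a production node for each constraint and each assignment to its variables that satisfies it. Set $c_{i1}=\kappa$ and $c_{i2}=1$.

For each of the $p$ inconsistent pairs of production nodes, create a demand node with unit demand in period 1 and zero-cost arcs from the pair. For each constraint, create a demand node with demand $D=1+\lceil\kappa p/\epsilon\rceil$ in period 2 and zero-cost arcs from its production nodes. All other arcs cost $\kappa mD$.

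Given a satisfying assignment, start the nodes that agree with it in period 2 and the others in period 1. The cost is $\kappa p+mD\le(1+\epsilon)mD$.

Now suppose at most $\epsilon m$ constraints can be satisfied. If both nodes of an inconsistent pair start in period 2, the cost is at least $\kappa mD$. Otherwise, the nodes started in period 2 are consistent and belong to at most $\epsilon m$ constraints, so the cost is at least $(1-\epsilon)\kappa mD$. Taking $\epsilon$ small proves the theorem. □

### 3.2. Long Horizons with Large Cost Ratios

The rule that a node is equipped only once causes difficulty even without a network. The next reduction goes through covering points by one interval from each of several pairs, a type of problem studied by Arkin et al. (2018).

**Theorem 3.** *Given a 3-SAT formula with $m$ clauses and an integer $\lambda\ge2$, one can construct, in time polynomial in $m$ and $\log\lambda$, an instance of* MSP *with one demand node, $d=0$, no fixed costs, nonincreasing unit costs, $T=4m$, and $\kappa\le\lambda^T$. If the formula is satisfiable, then $\mathrm{OPT}\le T\lambda^T$. Otherwise, $\mathrm{OPT}\ge\lambda^{T+1}$.*

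*Proof.* Create a period for each literal occurrence, keeping occurrences of the same literal consecutive, and then a period for each clause. Each production node is given at most two disjoint intervals of periods. The node of a variable $x$ has the occurrences of $x$ as one interval and those of $\bar x$ as the other; an empty interval is omitted. The node of an occurrence has its own period as one interval and the period of its clause as the other.

One interval per node can cover all periods if and only if the formula is satisfiable. Given a satisfying assignment, let the variable nodes cover the true occurrences, whose own nodes then cover the clauses. The false occurrences cover themselves. Conversely, declare true the literals chosen by the variable nodes. An occurrence node that covers a clause leaves its own period to its variable node, so its literal is true.

Let the demand in period $t$ be $\lambda^t$. Let $b(i,s)$ be the right end of the last interval of $i$ that begins by period $s$, or zero if there is none. Set $c_{is}=\lambda^{T-b(i,s)}$. Serving period $t\ge s$ from option $(i,s)$ costs at most $\lambda^T$ if $t\le b(i,s)$, and at least $\lambda^{T+1}$ otherwise. The periods of the first kind lie in one interval of $i$, and each whole interval is obtained by starting at its left end. The result follows. □

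By the exponential time hypothesis (ETH) we mean that, for some $\theta>0$, no randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{\theta m})$; see Impagliazzo et al. (2001).

**Corollary 1.** (a) *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial-time algorithm approximates* MSP *within a constant.*

(b) *Under ETH, no algorithm does so in time $2^{o(\ell)}N^{O(1)}$.*

(c) *Under ETH, for every $a\ge1$ there is $\gamma>0$ such that no algorithm with running time $O(N^a)$ has approximation factor $N^a\kappa^{\gamma/\log N}$.*

*Proof.* By Markov's inequality, an expected factor below $\lambda/(2T)$ decides satisfiability with one-sided error at most $1/2$. For (a) and (b), take $\lambda=T^2$ and recall that $\ell\le T=4m$.

For (c), take $\lambda=2^b$ with $b=\lceil2^{\theta m/(2a)}\rceil$. Then $b\le N\le bm^{O(1)}$, and writing down and processing the instance takes time $O(2^{\theta m})$. For $\gamma=\theta/(16a)$ we have $\kappa^{\gamma/\log N}\le\lambda^{1/2}$. Finally, $N^a\lambda^{1/2}<\lambda/(2T)$ for large $m$. □

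These instances also limit the single-activity approach. Start each node to the extent $1/2$ at the left end of each of its intervals. Every period can then receive half of its demand from each of two cheap options. The extended formulation of Luedtke and Nemhauser therefore has relaxation value at most $T\lambda^T$, even if its activity bounds are tightened to the demand of each period. An unsatisfiable formula with eight clauses gives a gap of at least $\kappa^{1/32}/32$ with $T=32$.

## 4. The Algorithm

We first modify the distances. Let $b_i=\min_sc_{is}$ for $i\in I$ and $b_j=0$ for $j\in J$, and add $b_y+b_z$ to $d(y,z)$ whenever $y\ne z$. The triangle inequality is preserved, and the cost of each plan is multiplied by a factor between one and two. From now on we use the modified instance, in which

$$
c(o)\le\kappa\, d(o,y)\qquad\text{for every option $o$ and every node }y\ne i(o). \tag{1}
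$$

We fix the constants

$$
\beta=44,\qquad q=1000,\qquad K=200q,\qquad \alpha=1000K,\qquad \eta=\alpha^{-2}.
$$

The algorithm works in rounds. The *scales* of round $n$ are the numbers $\beta^n\alpha^k$, $k\in\mathbb Z$. Let $\Phi_n(X)$ be the cost of $X$ after each $u_v(X)$ is rounded up to a scale of round $n$. This round receives a feasible plan $S$ and returns a feasible plan $S'$. We will prove that

$$
\mathbb E\,\Phi_{n+1}(S')\le\tfrac12\Phi_n(S)+3\beta\alpha^3\,\mathrm{OPT}. \tag{2}
$$

Fix a round and number its scales so that $r_0<1\le r_1$ and $r_{k+1}=\alpha r_k$. The *levels* are $0,\ldots,\bar k$, where $\bar k$ is the first index with $r_{\bar k}\ge\max d+\max c$. The level $k_v\ge1$ of client $v$ is the least $k$ with $u_v(S)\le r_k$. Note that the numbers $\beta r_k$ are the scales of the next round.

### 4.1. Nets and Pivots

Call a plan *reduced* if it has no distinct options $o,o'$ with $s(o)\le s(o')$ and $d(o,o')+c(o)\le c(o')$. Deleting such an $o'$ increases no $u_v$, so we reduce $S$ at the start of the round.

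Fix an order on all options in which start periods are nondecreasing. The *$\rho$-selection* from a set of options scans the set in this order and keeps an option if it is more than $\rho$ from all those already kept. Each option of the set is thus within $\rho$ of a kept option that equals or precedes it.

For a reduced plan $X$, define its *nets* as follows. Let $X_0=\emptyset$, and let $X_k$ be the $r_k$-selection from

$$
X_{k-1}\cup\{o\in X:r_{k-1}<c(o)\le r_k\}.
$$

The options of $X_k$ have unit cost at most $r_k$ and are more than $r_k$ apart. An option that is discarded never returns.

**Lemma 1.** (a) *If $u_v(X)\le r_k$, then some $o\in X_k$ has $s(o)\le t_v$ and $d(v,o)\le3r_k$.*

(b) *A set of nodes of diameter at most $r_k$ contains the nodes of at most $2\ell$ options of $\bigcup_{m\ge k}X_m$.*

*Proof.* (a) Begin with the option that serves $v$. Whenever the current option is discarded at a level $m\le k$, move to a preceding kept option within $r_m$. The total movement is at most $2r_k$.

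(b) List the options as $o_1,\ldots,o_h$, with $o_a\in X_{m_a}$ and $m_a\ge k$. No two lie in a common net of level at least $k$, so we may take $m_1<\cdots<m_h$. Because $o_{a+1}$ is absent from $X_{m_a}$ and present in a later net,

$$
c(o_{a+1})>r_{m_a}\ge c(o_a).
$$

If $h\ge2$, then (1) gives $\alpha^{h-2}r_k<c(o_h)\le\kappa r_k$, so $h\le2+\log\kappa$. Also,

$$
c(o_{a+2})>r_{m_{a+1}}\ge2r_{m_a}\ge c(o_a)+d(o_a,o_{a+2}).
$$

Since $X$ is reduced, $s(o_{a+2})<s(o_a)$. Hence $h\le2T$. □

We fix one option as in (a) and call it the *representative* of $v$ in $X_k$. Part (b) is the only source of the dependence on $\ell$.

We next need to group clients without knowing which of them an optimal plan serves cheaply. Given a set $Q$ of clients and a radius $\rho$, repeat the following step until no client remains. Take a remaining client $p$ of smallest period, and let $W$ be the weight of the remaining clients within $\rho$ of it, including $p$. With probability $\min\{1,w_p/(\eta W)\}$, make $p$ a *pivot*, assign all these clients to it, and remove them. Otherwise, remove only $p$ and leave it unassigned.

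Pivots are more than $\rho$ apart, and a client $v$ assigned to $p$ has $t_p\le t_v$.

**Lemma 2.** *For every fixed $F\subseteq Q$, the expected weight of the clients that are unassigned or assigned to a pivot in $F$ is at most $\eta w(Q)+w(F)/\eta$.*

*Proof.* Condition on the history before a step that examines $p$. The expected weight assigned in this step is at most $w_p/\eta$. Summing over $p\in F$ gives the second term.

If $p$ can be left unassigned, this expectation equals $w_p/\eta$. In every step, therefore, the expected unassigned weight is at most $\eta$ times the expected assigned weight. The total assigned weight is at most $w(Q)$. □

### 4.2. The Surrogate Objective

A *request* consists of a set of *admissible* options and a set of attached clients. A plan *meets* the request for client $v$ if it contains an admissible option $o$ with $s(o)\le t_v$. Otherwise, $v$ incurs a penalty. Each request also has a set of nodes, its *footprint*, which is used only to organize the computation.

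We create four kinds of requests at each level $k$. Write $r=r_k$.

*Improvement and holding requests.* Run the pivot procedure with radius $40r$ on the clients of level $k+1$. Each pivot receives an improvement request, to which its assigned clients are attached. Run the procedure separately, with the same radius, on the clients of level $k$ to obtain holding requests. A client left unassigned incurs the corresponding penalty in every plan.

*Cluster requests.* Call $x\in S_k$ *sparse* if fewer than $q$ options of $S_k$ within $Kr$ precede it, and *dense* otherwise. A set of diameter at most $Kr$ contains at most $q$ sparse options, as we see by considering the last one. Join two sparse options if they are within $20r$, and call the connected components *clusters*. A connected set of $q+1$ sparse options would have diameter at most $20qr\le Kr$. Hence a cluster has at most $q$ options and diameter at most $20qr$. Each cluster receives a request.

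*Group requests.* The *leaders* are the $10Kr$-selection from the dense options. Assign each dense option to a leader within $10Kr$ that equals or precedes it. For each leader $g$, choose $q$ options of $S_k$ that precede $g$ and lie within $Kr$ of it. These are the *members* of its group. Members of different groups are more than $8Kr$ apart. Each leader receives a request.

Every client with $k_v\le k$ is attached to the request of the cluster or leader of its representative in $S_k$. We call this its *backup* request at level $k$.

An option is admissible for a request of level $k$ if its unit cost is at most $r$ and its node lies in the region given in Table 1. The last column is a bound on $u_v(X)$ when $X$ meets the request for $v$.

**Table 1.** Requests of level $k$, with $r=r_k$.

| Request | Region | Footprint | Penalty | Bound if met |
|---|---|---|---|---|
| Improvement or holding, pivot $p$ | $B(p,3r)$ | $B(p,4r)$ | $\beta r_{k+1}w_v$ | $\beta r_k$ |
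| Cluster $A$ | $\bigcup_{x\in A}B(x,6r)$ | $\bigcup_{x\in A}B(x,7r)$ | $\beta r_{k+2}w_v$ | $\beta r_{k+1}$ |
| Group $A$, leader $g$ | $B(g,21Kr)$ | $\bigcup_{x\in A}B(x,r)$ | $\beta r_{k+2}w_v$ | $\beta r_{k+1}$ |

Indeed, the triangle inequality gives the bounds $44r$, $(20q+10)r$, and $(31K+4)r$, respectively. Only group requests have admissible options outside their footprints.

The net $S_{\bar k}$ is a single sparse option, whose request has footprint $V$. We change the penalty of this request to $+\infty$ to enforce feasibility. Now define

$$
G(X)=f(X)+\sum_v\beta r_{k_v-1}w_v+(\text{total penalty incurred under }X). \tag{3}
$$

**Lemma 3.** *Every plan satisfies $\Phi_{n+1}(X)\le G(X)$.*

*Proof.* Suppose $G(X)$ is finite. List the requests of $v$ in the order improvement, holding, and backups at levels $k_v,\ldots,\bar k$. Regard a missing request as unmet. The bounds in Table 1 are then

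$$
\beta r_{k_v-1},\ \beta r_{k_v},\ \beta r_{k_v+1},\ldots,
$$

all of which are scales of round $n+1$. The last request is met. The penalty of each other request is $w_v$ times the next bound. Thus, (3) charges $v$ at least $w_v$ times the bound of the first request that is met. □

### 4.3. Dynamic Programming

Let $\mathcal P_k$ be the finest partition of $V$ in which every footprint of level at most $k$ lies in one part. We call the parts *cells*, and let $\mathcal P_{-1}$ consist of singletons.

**Lemma 4.** *Each cell of $\mathcal P_k$ has diameter at most $5Kr_k$ and contains the footprints of at most $15q^2$ requests of level $k$.*

*Proof.* Write $r=r_k$. By induction, cells of $\mathcal P_{k-1}$ have diameter at most $r$. The new footprints are unions of balls of radius at most $7r$, whose centers are pivots, sparse options, and members. Form a graph on these centers by joining those within $20r$. Two balls that meet a common old cell have equal or adjacent centers.

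Pivots of the same kind are more than $40r$ apart. Hence a center has at most two pivots as neighbors, and a simple path has no three consecutive pivots. Moreover, a set of diameter at most $Kr$ contains at most $2q$ centers that are not pivots: at most $q$ sparse options and at most $q$ members.

A simple path on $6q+3$ centers would have diameter at most $20(6q+2)r\le Kr$ and would contain $2q+1$ nonpivots. No such path exists, so each component has diameter at most $Kr$ and at most $2q$ nonpivots. If it has none, it has at most two centers. Otherwise, each pivot is within two steps of a nonpivot. In either case it has at most $14q$ centers.

A cluster lies in one component. A group ties together at most $q$ components, all within $2Kr$ of its leader, and no component contains members of two groups. The new footprints in one cell therefore have at most $14q^2$ centers, any two within $4Kr$, and include at most one group footprint. This bounds the number of requests. If the cell contains a new footprint, each of its nodes is within $8r$ of one of these centers, so its diameter is at most $(4K+16)r\le5Kr$. All other cells are unchanged. □

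Associate with $P\in\mathcal P_k$ the following *items*: the production nodes in $P$, and the requests of level at most $k$ whose footprints lie in $P$. Build this item set by merging, one at a time, the item sets of the cells of $\mathcal P_{k-1}$ inside $P$ and its individual requests of level $k$. Omit empty sets. Since $\mathcal P_{\bar k}=\{V\}$, the merges form a binary tree whose leaves are all the items.

An *assignment* for a plan $X$ gives each request at most one *server*, which is an admissible option in $X$. Its *value* is (3), with the penalties of each request computed from its server alone. Route each server through the tree, from the leaf of its node to the leaf of its request. The *width* is the largest number of distinct options routed over one edge.

**Lemma 5.** *Suppose an assignment of finite value and width at most $\omega\ge1$ exists. In time $N^{O(\omega)}$ one can find a plan $S'$ such that $G(S')$ is at most the value of every assignment of width at most $\omega$, for any plan.*

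*Proof.* Label each tree edge with at most $\omega$ options, subject to two rules. At an inner vertex, an option on any incident edge must also be on the incident edge that leads toward its node. The edge at production node $i$ may carry at most one option of $i$.

The options appearing at their own nodes form a plan $X$. By the first rule, every option in any label belongs to $X$. Evaluate a labeling by (3), computing the penalties of each request from the label on its leaf edge. The result is at least $G(X)$.

Conversely, the routes of an assignment of width at most $\omega$ give a valid labeling of no greater value. There are $N^{O(\omega)}$ labels per edge, and all rules and costs are local to tree vertices. Dynamic programming on the tree finds a cheapest labeling. □

The round returns the plan of Lemma 5 for $\omega=8\lceil\ell\rceil+16q^3$.

## 5. Analysis

Let $Z$ be a reduced optimal plan, with nets $Z_k$, and write $z_v=u_v(Z)$. Serving all group requests from $Z$ could give a large width, because the servers may lie outside the footprints. We therefore serve a group from one of its own members whenever we can. This requires following $S$ at some nodes, which displaces options of $Z$ that other requests need. We record these dependencies in a graph and switch whole components of it.

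Until §5.2, fix the random choices of the algorithm. The construction below is used only in the proof.

### 5.1. A Comparison Plan

A *link* is an edge between the nodes of an option of $S$ and an option of $Z$; loops are allowed. At level $k$, with $r=r_k$, we create two kinds of *ordinary links*.

- For a holding request whose pivot has $z_p\le r$, link the representatives of $p$ in $S_k$ and $Z_k$. Either option meets the request for all its clients.
- For a cluster request with an admissible option in $Z_k$, link the first option of the cluster to the first admissible option of $Z_k$. Either meets the request for every attached client with $z_v\le r$, because the representative of such a client in $Z_k$ is within $6r$ of its representative in $S_k$.

The *hubs* of level $k$ are the $10Kr$-selection from $Z_k$. Call a leader $g$ *idle* if $Z_k$ has no option within $(10K+6)r$ of it. All clients attached to an idle leader have $z_v>r$.

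If $g$ is not idle, take the first option of $Z_k$ within this distance. Let $h(g)$ be a hub that equals or precedes this option and is within $10Kr$ of it. Then $h(g)$ is admissible and meets the request for every attached client with $z_v\le r$. Each member of the group meets it for all attached clients.

We now define marks and classify the remaining leaders, working from the highest level downward.

- A nonidle leader $g$ of level $k$ is *crowded* if $B(g,2Kr_k)$ contains three marks of levels above $k$ that are pairwise more than $r_k/10$ apart. Otherwise, it is *quiet*.
- The *ordinary marks* of level $k$ are the ends of its ordinary links and the nodes of all its group members. The other marks of level $k$ are the nodes of $h(g)$ for its crowded leaders $g$.

Table 1 shows that

$$
\text{if $y$ is an ordinary mark of level $k$, then $B(y,r_k)$ lies in the footprint of its request.} \tag{4}
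$$

Next, working upward, we add for each crowded leader $g$ a *special link* from a member of its group to $h(g)$. At level $k$, call the components formed on $I$ by all lower-level links *pieces*. Call the components obtained after adding the ordinary links of level $k$ *bundles*. The bundles *of $g$* are those containing a member of its group.

**Lemma 6.** *The special links can be chosen so that, at every level $k$:*

(a) *pieces have diameter at most $r_k/10$;*

(b) *each leader $g$ has at least $q/4$ bundles, all lying in $B(g,2Kr_k)$; none of them belongs to another leader of level $k$, and at most one contains a hub of level $k$.*

*Proof.* Part (a) is trivial at level zero. Assume it at level $k$, and write $r=r_k$. Ends of different holding links are more than $34r$ apart, and ends of different cluster links are more than $8r$ apart. Consequently,

$$
\begin{gathered}
\text{a set of diameter at most $r$ meets at most one holding link,}\\
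\text{one cluster link, and one member of level $k$.}
\end{gathered} \tag{5}
$$

A holding link has length at most $6r$, so it cannot join pieces met by two different cluster links. A bundle therefore has at most one cluster link, two holding links, and four pieces. It contains at most four members and has diameter at most $(20q+19)r\le Kr$. Together with the separation of groups and of hubs, this proves (b).

For each crowded $g$, start its special link in a bundle of $g$ that contains no hub of level $k$. The link has length at most $22Kr$. Each bundle starts at most one special link and contains at most one hub, and bundles containing a hub start none. Each new component is thus either a bundle, or a hub's bundle together with bundles linked directly to that hub. Its diameter is at most $46Kr\le r_{k+1}/10$, which proves (a) at the next level. □

Let $\Gamma$ be the graph of all links. A bundle of a quiet leader of level $k$ is *free* if it contains no hub of level $k$ and no mark of higher level.

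**Lemma 7.** *Each quiet leader has at least $q/8$ free bundles. Every free bundle is a component of $\Gamma$, and no component is free for two leaders.*

*Proof.* Let $g$ be quiet at level $k$, and write $r=r_k$. The higher-level marks in $B(g,2Kr)$ are covered by at most two balls of radius $r/10$. The pieces meeting one such ball form a set of diameter at most $2r/5$.

Every piece in a bundle of $g$ contains a member or an end of an ordinary link of level $k$. By (5), each of the two balls therefore meets at most three bundles of $g$. At least $q/4-7\ge q/8$ bundles are free.

A special link of level $k$ joins a hub to a member of a crowded group, so it does not meet a free bundle. Links of higher levels have marks at both ends, so they do not meet it either. Hence a free bundle is a component of $\Gamma$. It contains no member of another group of level $k$, by Lemma 6, and no member of a higher-level group, because members are marks. This proves the last assertion. □

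Each quiet leader now chooses one of its free bundles uniformly at random. Let $H$ be the plan that agrees with $S$ on the chosen bundles and with $Z$ at all other nodes. By Lemma 7,

$$
\text{each production node follows $S$ with probability at most $8/q$.} \tag{6}
$$

The ends of a link follow the same plan, so $H$ contains at least one of its two options. Assign servers as follows.

- A request with an ordinary or special link uses a linked option in $H$.
- A quiet leader uses a member in its chosen bundle.
- An improvement request of level $k$ whose pivot has $z_p\le r_k$ uses the representative of $p$ in $Z_k$, provided it belongs to $H$.
- All other requests have no server.

Every server of level $k$ belongs to $S_k\cup Z_k$. It lies in the footprint of its request, unless it is the hub $h(g)$ serving a crowded leader $g$.

### 5.2. The Value of the Assignment

**Lemma 8.** *The assignment for $H$ always has finite value. Its expected value, over the choices of pivots and bundles, is at most $\frac12\Phi_n(S)+3\beta\alpha^3\,\mathrm{OPT}$.*

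*Proof.* Put $R=\sum_vw_vr_{k_v}$ and $R^*=\sum_vw_vz_v$. By (6), the expected fixed cost is at most $f(Z)+(8/q)f(S)$. The constant sum in (3) equals $\beta R/\alpha$.

A client of level $k$ incurs its improvement penalty $\beta r_kw_v$ only if it is unassigned, its pivot has $z_p>r_{k-1}$, or the node of the intended server follows $S$. Apply Lemma 2, with $F$ the set of clients of level $k$ having $z_v>r_{k-1}$. On this set $r_k<\alpha z_v$. Using (6) for the third event and summing over $k$, the expected improvement penalties are at most

$$
\beta(\eta+8/q)R+(\beta\alpha/\eta)R^*.
$$

The client incurs its holding penalty $\beta\alpha r_kw_v$ only if it is unassigned or its pivot has $z_p>r_k$. Lemma 2 bounds the expected holding penalties by

$$
\beta\alpha\eta R+(\beta\alpha/\eta)R^*.
$$

Its backup request at level $m$ is met whenever $z_v\le r_m$. In particular, the infinite penalty is never incurred. The backup penalties of $v$ sum to at most

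$$
\sum_{m:\,r_m<z_v}\beta\alpha^2r_mw_v\le2\beta\alpha^2w_vz_v.
$$

Since $\eta=\alpha^{-2}$, the total coefficient of $R$ is at most $\beta(3/\alpha+8/q)<1/2$, and that of $R^*$ is at most $3\beta\alpha^3$. Finally, $\Phi_n(S)=f(S)+R$ and $\mathrm{OPT}=f(Z)+R^*$. □

### 5.3. The Width of the Assignment

There may be many crowded leaders, and their hubs may make lower-level leaders crowded in turn. However, a crowded leader needs three separated marks and contributes only one hub. This limits how many of them can affect one cut.

**Lemma 9.** *The assignment for $H$ always has width at most $8\ell+16q^3$.*

*Proof.* Fix a tree edge, and let $U$ be the set of items below it. For some level $M$ and cell $P\in\mathcal P_M$, the set $U$ consists of the item sets of some cells of $\mathcal P_{M-1}$ in $P$ and some requests of level $M$ with footprints in $P$. We count the servers routed over the edge according to the level $k$ of the request.

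*Levels $k>M$.* The request is outside $U$, so its server lies in $P$. Since $P$ has diameter at most $r_{M+1}$, Lemma 1(b), applied to $S$ and $Z$, allows at most $4\ell$ such options.

*Level $k=M$.* At most $15q^2$ requests have footprints in $P$. For any other request, a server routed over the edge lies in $P$ and hence outside the footprint. It is therefore a hub of level $M$, and $P$ contains at most one.

*Levels $k<M$.* The server and the footprint lie in different cells of $\mathcal P_{M-1}$, at least one of which is in $P$. The request thus belongs to a crowded leader. Call a crowded leader $g$ of level $k<M$ *split* if $B(g,30Kr_k)$ meets two cells of $\mathcal P_{M-1}$, at least one of which is in $P$. All the leaders we must count are split. Let $\mathcal L$ be the set of all split leaders. It suffices to prove

$$
|\mathcal L|\le4\ell+15q^3+1. \tag{7}
$$

Let $P^+$ be the set of nodes within $r_M$ of $P$; its diameter is at most $(5K+2)r_M$. Let $Y_0$ be the set of marks of level at least $M$ in $P^+$. By Lemma 1(b), at most $4\ell$ of them have level above $M$. By (4), an ordinary mark of level $M$ in $P^+$ belongs to a request whose footprint lies in $P$. Each request has at most $q$ ordinary marks, and $P^+$ contains at most one hub of level $M$. Hence

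$$
|Y_0|\le4\ell+15q^3+1.
$$

Let $Y$ consist of $Y_0$ and the nodes of $h(g)$ for $g\in\mathcal L$.

We claim that if $g\in\mathcal L$ has level $k$, then every mark $y\in B(g,2Kr_k)$ of level $m>k$ belongs to $Y$. Observe that

$$
B(g,30Kr_k)\subseteq B(y,r_{k+1}).
$$

If $m\ge M$, then $y\in P^+$ because $r_{k+1}\le r_M$, and so $y\in Y_0$. Suppose $m<M$. If $y$ were an ordinary mark of level $m$, then (4) would place $B(y,r_m)$ in a single cell of $\mathcal P_{M-1}$, contrary to $g$ being split. Thus, $y$ is the node of $h(g')$ for a crowded leader $g'$ of level $m$. Since $B(y,r_m)\subseteq B(g',30Kr_m)$, the leader $g'$ is also split. This proves the claim.

Let $\nu_k$ be the largest size of a subset of $Y$ whose points are pairwise more than $r_k/10$ apart. Take a subset attaining $\nu_{k+1}$. For each split leader $g$ of level $k$, it has at most one point in $B(g,3Kr_k)$, because $6Kr_k\le r_{k+1}/10$. Remove that point, if present, and insert three marks that witness that $g$ is crowded. They belong to $Y$ by the claim.

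Marks inserted for different leaders are more than $6Kr_k$ apart, and inserted marks are more than $Kr_k$ from all retained points. Writing $\mathcal L_k$ for the split leaders of level $k$, we obtain

$$
\nu_k\ge\nu_{k+1}+2|\mathcal L_k|.
$$

Summing over $k<M$ gives $2|\mathcal L|\le|Y|\le|Y_0|+|\mathcal L|$, which proves (7). The three cases together give the stated width. □

### 5.4. Completing the Proof

*Proof of Theorem 1.* By Lemmas 5, 8, and 9, for every choice of pivots and bundles, $G(S')$ is finite and at most the value of the assignment for $H$. Lemmas 3 and 8 now show that $S'$ is feasible and that (2) holds.

Begin round zero with any plan $S^{(0)}$ that starts a single node in period 1. After $n$ rounds, (2) gives

$$
\mathbb E\operatorname{cost}(S^{(n)})\le\mathbb E\,\Phi_n(S^{(n)})
\le2^{-n}\Phi_0(S^{(0)})+6\beta\alpha^3\,\mathrm{OPT}.
$$

Take $n=\lceil\log\Phi_0(S^{(0)})\rceil=O(N)$. Since $\mathrm{OPT}\ge1$, the expected cost is at most $7\beta\alpha^3\,\mathrm{OPT}$. Undoing the modification of distances gives $C=14\beta\alpha^3$.

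Each round has $O(N)$ levels, polynomially many requests, and numbers of polynomial length. Its time is dominated by Lemma 5 and is $N^{O(\ell)}$. □

## 6. Polynomial Time for Unrestricted Parameters

When both $T$ and $\kappa$ are unrestricted, a random tree embedding gives the following complement to Theorem 1. The proof is in the appendix.

**Theorem 4.** *A randomized polynomial-time algorithm for* MSP *returns a feasible plan of expected cost $O(\kappa^{1/\log N}\log N)\cdot\mathrm{OPT}$.*

By Corollary 1(c), under ETH the exponent $1/\log N$ cannot be replaced by $o(1/\log N)$. This remains true if the factor $\log N$ is replaced by any polynomial in $N$.

## 7. Concluding Remarks

The cost of planning with start-time dependent technology depends sharply on the transportation costs. If they are arbitrary, an efficient algorithm may lose the entire factor $\kappa$ that progress offers, already with two periods. In uncapacitated metric networks, one constant bounds the loss for every fixed horizon and for every fixed $\kappa$, although single-activity convexification does not provide such a bound.

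Theorem 1 is a statement about approximability and does not give a practical method. We have not optimized the constants: $C$ is between $10^{27}$ and $10^{28}$, and the constant in the exponent of the running time is also very large. The algorithms do not cover binding capacities or technology on arcs. We also leave open whether a constant factor is attainable in time $2^{O(\ell)}N^{O(1)}$, which would match Corollary 1(b).

## Appendix

*Proof of Theorem 4.* Modify the distances so that (1) holds, and merge demand nodes at distance zero. By Fakcharoenphol et al. (2004), one can sample in polynomial time an ultrametric $\delta\ge d$ on $V$ with $\mathbb E\,\delta(y,z)\le O(\log|V|)\,d(y,z)$ for all $y,z$.

Let $L=\lceil\log N\rceil$, and let $\lambda\ge2$ be the least integer with $\lambda^L\ge\kappa$. Then $\lambda\le2\kappa^{1/\log N}$. For $k\ge0$, the classes of the relation $\delta\le\lambda^k$ form the cells of level $k$. The cells of level $-1$ are singletons. Call an option *eligible* at level $k$ if its unit cost is at most $\lambda^k$. By (1), all options in a nonsingleton cell of level $k$ are eligible at level $k+L$.

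Let $\bar u_v(X)$ be the least $\lambda^k$ such that the level-$k$ cell of $v$ contains an option of $X$ that is eligible at that level and starts by $t_v$. Then $u_v(X)\le2\bar u_v(X)$ for every plan. For a fixed optimal plan $Z$,

$$
\mathbb E\,\bar u_v(Z)\le O(\lambda\log N)\,u_v(Z).
$$

It therefore suffices to minimize $f(X)+\sum_vw_v\bar u_v(X)$. We have

$$
\bar u_v(X)=1+\sum_{k\ge0}(\lambda^{k+1}-\lambda^k)\,\mathbf 1[\bar u_v(X)>\lambda^k].
$$

Thus, each cell contributes a penalty that is a nondecreasing function of the start period of its earliest eligible option. Stop at a level where $V$ is one cell and all options are eligible, and charge $+\infty$ there for any unserved client.

For a nonsingleton cell $P$ of level $k$, use states $(A,\tau)$. Here $\tau$ is the earliest start period chosen in $P$, or $T+1$ if there is none. The set $A\subseteq\{k+1,\ldots,k+L\}$ lists the levels of the ancestors whose penalties have already been evaluated, each at an eligible option chosen in $P$. The table stores the least total of the fixed costs in $P$, the penalties of $P$ and its descendants, and these ancestor penalties.

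To compute the table, first give each child a table indexed by $\tau$ and subsets of $\{k,\ldots,k+L\}$. For a singleton child, enumerate its choice of option and the subset of levels at which that option is eligible and used. The penalties of a singleton's own cells are constants. For a nonsingleton child, take its existing table and allow level $k+L$ to be added, using its earliest option, which is eligible there. Combine the children one at a time, taking disjoint unions of the subsets and the minimum of the periods. If level $k$ has not been evaluated, charge the penalty of $P$ for having no eligible option. Then remove $k$ from the subset.

Every computed value at the root is at least the objective of the corresponding plan. Conversely, fix a plan and the earliest eligible option in a cell of level $m$. If the option's node first joins a nonsingleton cell at a level at least $m-L$, this penalty can be evaluated at that merge; if the level-$m$ cell is still a singleton, it has no clients and no penalty. Otherwise, the penalty can be evaluated at level $m-L$, where the option is an earliest one in its child cell. The dynamic program is therefore exact. Its running time is $3^LN^{O(1)}=N^{O(1)}$. □
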